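# A Short Proof of Generic Well-Posedness of Constrained Minimization Problems

Claude

*Autonomous unpublished manuscript*

Let $X$ be a complete metric space. A non-empty closed set $A\subset X$ and a continuous, bounded below function $f:X\to\mathbb R$ define the problem of minimizing $f$ over $A$. Revalski [10] proved that, with the Hausdorff metric on the sets and uniform convergence of the functions, all pairs $(A,f)$ in a dense $G_\delta$-set give well-posed problems. He proved the same for convex sets and convex continuous bounded below functions, when $X$ is a bounded closed convex subset of a Banach space.

This note gives one short proof of both theorems. We fix an *open* neighbourhood of the constraint set, remove a small ball from it, and compare the optimal value with the infimum over what remains. A strict inequality between these two numbers survives small changes of the data, confines the approximate solutions to the ball, and can be achieved by one explicit perturbation. The only outside facts used are Baire's theorem, Cantor's intersection theorem and the completeness of the spaces of data.

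The theorems are those of [10], and only the argument is offered as new. Its debts to [2, 3, 7, 10] are set out in Section 1. For a survey of the subject see [6].

## 1. Notations, Definitions and Main Result

Let $(X,p)$ be a non-empty complete metric space. As in [10] we take $p\le 1$. A general metric can be replaced by the uniformly equivalent $p/(1+p)$, which affects none of the statements below. We write $B(a;\delta)$ for the open ball with centre $a$ and radius $\delta$, and $p(x,A)$ for the distance from $x$ to $A$. By convention $\inf\emptyset=+\infty$.

The family $\mathscr F(X)$ of non-empty closed subsets of $X$ carries the Hausdorff metric $p_H$, which satisfies

$$p(x,A')\le p(x,A)+p_H(A,A'),\qquad x\in X,\quad A,A'\in\mathscr F(X). \tag{1.1}$$

The family $C_b(X)$ of continuous real functions on $X$ that are bounded from below carries the metric

$$d(f,g)=\sup_{x\in X}\frac{|f(x)-g(x)|}{1+|f(x)-g(x)|}.$$

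Convergence in $d$ is uniform convergence. Both spaces are complete (for the first see [9]), and hence so is their product.

For $(A,f)\in\mathscr F(X)\times C_b(X)$ and $\varepsilon>0$, the set of approximate solutions is

$$L_{A,f}(\varepsilon)=\{x\in X:\ p(x,A)\le\varepsilon,\ \ f(x)\le\inf\nolimits_A f+\varepsilon\}.$$

**Definition 1.1** ([10]). The problem $(A,f)$ is *well-posed* if $\inf_{\varepsilon>0}\operatorname{diam}L_{A,f}(\varepsilon)=0$.

**Theorem 1.2** ([10, Theorem 1.8]). *For every complete metric space $X$, the space $\mathscr F(X)\times C_b(X)$ has a dense $G_\delta$-subset $D$ consisting of well-posed problems.*

**Proof.** Fix $\delta>0$. For $A_0\in\mathscr F(X)$, $r>0$ and $a\in X$ put

$$O=\{x\in X:\ p(x,A_0)<r\},\qquad S=O\setminus B(a;\delta),$$

$$W=\{(A,f):\ p_H(A,A_0)<r\ \text{ and }\ \inf\nolimits_A f<\inf\nolimits_S f\}.$$

Let $D_\delta$ be the union of the sets $W$ over all $A_0$, $r$ and $a$.

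a) *Each $W$ is open.* Let $(A_n,f_n)\to(A,f)\in W$. Take $x\in A$ with $f(x)<\inf_S f$, and $x_n\in A_n$ with $x_n\to x$. Since $f$ is continuous and $f_n\to f$ uniformly, $f_n(x_n)\to f(x)$ and $\inf_S f_n\to\inf_S f$. So for large $n$ we have $f_n(x_n)<\inf_S f_n$ and $p_H(A_n,A_0)<r$, whence $(A_n,f_n)\in W$.

b) *If $(A,f)\in W$, then $L_{A,f}(\varepsilon)\subset B(a;\delta)$ for small $\varepsilon$.* Take $\varepsilon>0$ with

$$p_H(A,A_0)+\varepsilon<r,\qquad \inf\nolimits_A f+\varepsilon<\inf\nolimits_S f .$$

A point of $L_{A,f}(\varepsilon)$ lies in $O$ by the first inequality and (1.1). It lies outside $S$ by the second. Hence it lies in $B(a;\delta)$.

c) *$D_\delta$ is dense.* Given $(A_0,f_0)$ and $r>0$, choose $a\in O$ with $f_0(a)<\inf_O f_0+r\delta$, and put

$$A=A_0\cup\{a\},\qquad f=f_0+r\,p(\cdot,a).$$

Then $p_H(A,A_0)<r$ and $d(f,f_0)\le r$. Since $p(\cdot,a)\ge\delta$ on $S\subset O$,

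$$\inf\nolimits_A f\le f(a)=f_0(a)<\inf\nolimits_O f_0+r\delta\le\inf\nolimits_S f. \tag{1.2}$$

Thus $(A,f)\in W\subset D_\delta$.

By a), c) and Baire's theorem, $D=\bigcap_{n\ge1}D_{1/n}$ is a dense $G_\delta$-set. By b), its members are well-posed. ∎

The same sets $W$ give the other conclusions that accompany this theorem in [10].

**Corollary 1.3.** *The set $D$ constructed above contains all the well-posed problems in $\mathscr F(X)\times C_b(X)$. Every $(A,f)\in D$ has a unique solution $x_0$, and $x_n\to x_0$ in each of the following cases:*

1. *$x_n\in A$ and $f(x_n)\to\inf_A f$ (Tykhonov well-posedness);*
2. *$(A_n,f_n)\to(A,f)$ in $\mathscr F(X)\times C_b(X)$ and $x_n$ solves $(A_n,f_n)$ (Hadamard well-posedness).*

**Proof.** Let $(A,f)$ be well-posed and $\delta>0$. Choose $r>0$ with $\operatorname{diam}L_{A,f}(r)<\delta$, a point $a\in L_{A,f}(r)$, and $A_0=A$. Then $S$ misses $L_{A,f}(r)$, so $f>\inf_A f+r$ on $S$. Hence $(A,f)\in W\subset D_\delta$.

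Now let $(A,f)\in D$. The sets $L_{A,f}(\varepsilon)$ are non-empty, closed and nested, and their intersection is the solution set. By Cantor's theorem it is a single point $x_0$. In case 1, each $L_{A,f}(\varepsilon)$ contains $x_n$ for large $n$, so $x_n\to x_0$. In case 2, fix $\delta=1/k$ and one of the corresponding sets $W$ containing $(A,f)$. By a) it contains $(A_n,f_n)$ for large $n$, and then b) gives $p(x_n,x_0)<2/k$. ∎

Several ingredients of the proof of Theorem 1.2 are borrowed. Adjoining an almost minimizing point to the set, and adding a multiple of the distance from that point to the function, are both done in [10]. The second device is also that of Ekeland's principle [3]. Step a) contains the argument for upper semicontinuity of the optimal value from [10, Lemma 1.3]. For a fixed domain, open sets defined by a strict inequality against the infimum outside a ball occur in the variational principle of Deville, Godefroy and Zizler [2]; see [11] for a recent development of their method. Finding, near any data, an open set of problems whose approximate solutions lie in one small ball is the scheme of Ioffe and Zaslavski [7].

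The saving comes from comparing all the problems in $W$ with the single set $S$, cut out of an open neighbourhood. The proof in [10] needs three further steps:

- It flattens the function by a construction of Čoban and Kenderov [1], to create an exact minimizer.
- It checks well-posedness of the resulting problem in two cases, because the adjoined point may lie on the boundary of the closed neighbourhood used there.
- It proves a stability estimate for the sets $L_{A,f}(\varepsilon)$ under changes of $(A,f)$.

Here (1.2) needs no exact minimizer, the strict inequality $p_H(A,A_0)<r$ leaves room around all of $A$, and the approximate solution sets of different problems are never compared.

Later approaches to results of this type use the strong or the ordinary Ekeland principle [5, 12], or verify the hypothesis of an abstract generic principle [7, 13]. No variational principle is needed above. As we recall it, the treatment of varying constraints in [13] also selects a continuity point of the monotone function $s\mapsto\inf\{f_0(x):p(x,A_0)\le s\}$; the open set $O$ makes such a selection unnecessary. Our comparison with these later works concerns their methods only, and is not line by line.

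**Remark 1.4.** The longer construction in [10] also exhibits an explicit well-posed problem near a given one, without Baire's theorem. This is not needed above, but one formula, a variant of the truncation in [1], recovers it. Choose $a\in O$ with $f_0(a)<\inf_O f_0+r/2$, and put $A=A_0\cup\{a\}$ and

$$f(x)=\max\bigl\{f_0(x),\ \min\{f_0(x)+r,\ f_0(a)+p(x,a)\}\bigr\}.$$

Then $f_0\le f\le f_0+r$, $f(a)=f_0(a)$, and $f(x)\ge f(a)+\min\{r/2,\,p(x,a)\}$ on $O$. For $\varepsilon<\min\{r/2,\ r-p(a,A_0)\}$, every point of $L_{A,f}(\varepsilon)$ lies in $O$, and therefore within $\varepsilon$ of $a$. So $(A,f)$ is well-posed.

## 2. Convex case

Now let $X$ be a non-empty bounded closed convex subset of a real Banach space, and let $p(x,y)=\|x-y\|$. We rescale the norm so that $p\le1$ on $X$. Let $\mathscr K(X)$ and $\mathrm{Conv}_b(X)$ consist of the convex members of $\mathscr F(X)$ and $C_b(X)$ respectively.

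A set $K\in\mathscr F(X)$ is convex exactly when $p(\cdot,K)$ is convex. By (1.1), Hausdorff convergence of sets implies uniform convergence of their distance functions. Since uniform limits of convex functions are convex, both $\mathscr K(X)$ and $\mathrm{Conv}_b(X)$ are closed subspaces, and their product is complete.

**Theorem 2.1** ([10, Theorem 2.1]). *For $X$ bounded, closed and convex as above, $\mathscr K(X)\times\mathrm{Conv}_b(X)$ has a dense $G_\delta$-subset consisting of well-posed problems.*

**Proof.** By a), each $D_\delta$ meets this space in a relatively open set. To see that this set is dense, repeat c) for convex $A_0$ and $f_0$, replacing $A_0\cup\{a\}$ by

$$A=\{x\in X:\ p(x,A_0)\le p(a,A_0)\}.$$

This set is closed and convex, contains $A_0$ and $a$, and satisfies $p_H(A,A_0)\le p(a,A_0)<r$. The function $f=f_0+r\|\cdot-a\|$ is convex, and (1.2) holds unchanged. By Baire's theorem, $D\cap(\mathscr K(X)\times\mathrm{Conv}_b(X))$ is the required set. ∎

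In [10] this theorem has a separate proof by contradiction, which rests on Kenderov's theorem on almost lower semicontinuous mappings [8] and Fort's theorem on points of continuity [4]. Neither is needed here.

Since the set obtained lies in $D$, Corollary 1.3 applies to it.

**Corollary 2.2.** *For $X$ as in Theorem 2.1, the problems in a dense $G_\delta$-subset of $\mathscr K(X)\times\mathrm{Conv}_b(X)$ have unique solutions and are well-posed in the senses of Tykhonov and of Hadamard.*
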